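# The Cost of Proving Feasibility: Upper Bounds in Mixed-Integer Optimization with Implicit Lipschitz Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the nonlinear equations of a bounded mixed-integer problem with rational data are known only through Lipschitz constants and finitely many function values. The best lower bound that this information permits is the value of a mixed-integer linear problem. We determine the cost of the best upper bound. Deciding whether the information guarantees feasibility is $\Pi_2^{\mathrm P}$-complete if all nonlinearities are univariate, PSPACE-complete if exactly one is multivariate, and undecidable as soon as two are multivariate. We also characterize the sets of right-hand side parameters for which feasibility is guaranteed. In the first two cases they are the finite unions of rational polytopes. With two bivariate nonlinearities they are exactly the effectively closed sets. If two univariate constraints are added, adaptively chosen evaluations do not remove the obstruction. Finally, we construct stationary gas networks with valves and control valves in which guaranteed feasibility of a nomination is undecidable, although only three pipes are uncertain and their laws deviate from the Weymouth law by arbitrarily small polynomials.

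*2020 Mathematics Subject Classification.* 90C11, 90C26, 90C60, 03D35.

*Key words and phrases.* Mixed-Integer Nonlinear Optimization, Lipschitz Optimization, Upper Bounds, Undecidability, Gas Networks.

## 1. Introduction

Global methods for mixed-integer nonlinear optimization problems (MINLPs) work with two bounds; see [4] for an overview. A lower bound comes from a relaxation. An upper bound comes from a proof that a feasible point with a certain objective value exists. For nonlinear inequalities, one evaluation at a strictly feasible point is such a proof. For equations, an evaluation usually returns a nonzero residual, and existence has to be inferred by other means. The tests developed for this purpose [8, 12] are designed for regular solutions of smooth systems.

Much less is known about a nonlinearity that is given by a simulator. Schmidt, Sirvent, and Wollner [20] assume only an evaluation oracle and a Lipschitz constant for each implicit equation; see [9, 19] for related methods. Each evaluation excludes a box, and a mixed-integer linear problem (MILP), the master problem, optimizes over what remains. This yields lower bounds and points that satisfy the equations up to a tolerance. It does not show that the problem has a solution. The conclusion of [20] singles out this difficulty: evaluating an implicit constraint does not produce a feasible point.

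We therefore ask whether the master problem has a counterpart for upper bounds. Given the evaluations made so far, do all functions that are consistent with them lead to a feasible problem, and what objective value is guaranteed? For bounded problems with rational data, the answer depends on the number of nonlinearities with more than one argument.

| Multivariate nonlinearities | Deciding guaranteed feasibility | Parameter sets with a guarantee |
|---|---|---|
| none | $\Pi_2^{\mathrm P}$-complete | the finite unions of rational polytopes |
| one | PSPACE-complete | the finite unions of rational polytopes |
| two or more | undecidable ($\Pi_1^0$-complete) | the effectively closed sets |

The last row already holds for two functions of two variables, each evaluated twice. In contrast to classical undecidability results in integer optimization [11], all variables are bounded.

The closest earlier work is due to Franek and Krčál [5]. They ask whether every continuous perturbation of given size of a piecewise linear system on a simplicial complex has a zero. They solve this problem in polynomial time for one or two equations and prove it undecidable for every odd number of equations from three on. Franek, Krčál, and Wagner [6] develop this approach for sampled Lipschitz functions and worst-case optimal values. Franek, Ratschan, and Zgliczynski [7] deduce that no algorithm with interval oracles recognizes all robustly solvable underdetermined systems. Thus, undecidability of robust solvability as such is known.

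In these works, every equation may be perturbed as a function of all variables. In the model of [20], each function is known to depend on its own few variables only. We show that this knowledge makes two equations undecidable, that two is the exact threshold, and which guarantees can occur. The proofs use no homotopy theory. They use Minsky's prime encoding of register machines [15]. Related ideas are the encoding of computations by unknown predicates over linear arithmetic [10] and the detection of nontermination by arbitrarily small perturbations [2].

Section 2 formalizes the question. Section 3 gives an algorithm and matching hardness results for the first two rows of the table. Section 4 proves the last row and examines the effect of more regularity, more evaluations, and a tolerance. Section 5 transfers the result to gas networks, for which robust feasibility has been studied with finitely many uncertain parameters [3]. Section 6 lists open questions.

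## 2. Problem Definition

We study the problems of [20] with a parameter $\theta\in[0,1]^r$, $r\ge0$, in the right-hand side:

$$
\begin{aligned}
\min_x\quad & h^\top x\\
\text{s.t.}\quad & Ax\ge b+B\theta,\quad x\in[\underline x,\bar x],\quad x\in\mathbb R^n\times\mathbb Z^m,\\
& F_i(x_{c(i)})=0,\quad i\in[p].
\end{aligned}\tag{1}
$$

Here $[p]=\{1,\dots,p\}$, and $x_{c(i)}$ consists of $n_i\ge1$ continuous variables. The function $F_i$ is defined on the box $\Omega_i=[\underline x_{c(i)},\bar x_{c(i)}]$. It is *univariate* if $n_i=1$ and *multivariate* otherwise. Let $\nu$ be the number of multivariate functions. We write $v(F,\theta)$ for the optimal value of (1), which is $\infty$ in case of infeasibility. All norms are maximum norms.

**Assumption 1.** *The linear data are rational. For each $i$, we know a rational Lipschitz constant $L_i>0$ of $F_i$ and a nonempty finite record $D_i$ of rational pairs $(a,F_i(a))$ with $a\in\Omega_i$.*

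A function on $\Omega_i$ is *consistent* if it is $L_i$-Lipschitz and interpolates $D_i$. Let $\mathcal C$ be the set of all $p$-tuples of consistent functions.

**Definition 2.1.** The *best bounds* and the *guaranteed set* are

$$
\underline v(\theta)=\inf_{F\in\mathcal C}v(F,\theta),\qquad
\bar v(\theta)=\sup_{F\in\mathcal C}v(F,\theta),\qquad
S=\{\theta: v(F,\theta)<\infty\text{ for all }F\in\mathcal C\}.
$$

GUARANTEE is the problem of deciding, given the data and a rational $\theta$, whether $\theta\in S$.

The question whether $\bar v(\theta)\le\gamma$ is an instance of GUARANTEE with the additional row $h^\top x\le\gamma$.

Every consistent function lies between the usual envelopes [14],

$$
\underline F_i(z)=\max_{(a,\varphi)\in D_i}\{\varphi-L_i\|z-a\|\},\qquad
\bar F_i(z)=\min_{(a,\varphi)\in D_i}\{\varphi+L_i\|z-a\|\}.
$$

For a function $G$ on $\Omega_i$, we put $[G]=\max\{\underline F_i,\min\{G,\bar F_i\}\}$.

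**Lemma 2.2.** *(a) If $G$ is $L_i$-Lipschitz, then $[G]$ is consistent and*

$$\min\{G,\bar F_i\}\le[G]\le\max\{G,\underline F_i\}.$$

*Moreover, $|[G]-F_i|\le|G-F_i|$ for every consistent $F_i$.*

*(b) Let $F_i$ have arguments $(s,y)$. Let $g$ be a Lipschitz function with $\underline F_i(s,y)<0$ for $y<g(s)$ and $\bar F_i(s,y)>0$ for $y>g(s)$. Then some consistent function has no zero outside the graph of $g$.*

*Proof.* Maxima and minima preserve the Lipschitz constant, and both envelopes interpolate the record. The inequalities hold because $[G](z)$ is the projection of $G(z)$ onto $[\underline F_i(z),\bar F_i(z)]$. For (b), apply (a) to $G=\delta(y-g(s))$ with small $\delta>0$. □

**Proposition 2.3.** *The value $\underline v(\theta)$ is that of the master problem of [20], in which the open boxes $\{z:\|z-a\|<|\varphi|/L_i\}$, $(a,\varphi)\in D_i$, are excluded.*

*Proof.* No consistent function vanishes in these boxes. Outside of them, $\underline F_i\le0\le\bar F_i$ holds, so the consistent function $[0]$ vanishes there. □

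A set $E\subseteq[0,1]^r$ is *effectively closed* if an algorithm enumerates open rational boxes whose union meets $[0,1]^r$ exactly in the complement of $E$. Examples are all compact sets given by rational polynomial inequalities, the Cantor set, and

$$
E_\infty=\{0\}\cup\{1/k: k\ge1\text{ and the }k\text{th Turing machine does not halt}\}.\tag{2}
$$

**Proposition 2.4.** *Every guaranteed set is effectively closed, and GUARANTEE belongs to $\Pi^0_1$, i.e., its complement is recursively enumerable.*

*Proof.* Call $[G]$ *elementary* if $G(z)=\min_a\{\varphi_a+L_i\|z-a\|\}$ for finitely many rational pairs $(a,\varphi_a)$. Suppose that $F_i$ is consistent, that the points $a$ form a $\delta$-net of $\Omega_i$, and that $|\varphi_a-F_i(a)|\le L_i\delta$. Then $|[G]-F_i|\le|G-F_i|\le3L_i\delta$.

By compactness, infeasibility of (1) persists under small changes of $\theta$ and small uniform changes of $F$. Hence $\theta\notin S$ holds if and only if $\theta$ lies in an open rational box $U$ for which some elementary tuple makes (1) infeasible on all of $\overline U\cap[0,1]^r$. Elementary functions are rational and piecewise linear. The last property is therefore decidable for each box and tuple, and we can enumerate all of them. □

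We will repeatedly use two standard modeling facts. Membership of bounded variables in a finite union of rational polyhedra can be written as a MILP by big-$M$ constraints. The evaluation of a Boolean circuit can be written as a MILP of polynomial size.

## 3. Algorithm

In this section we assume $\nu\le1$. If $\nu=1$, let $F_p$ be the multivariate function. The idea is that a univariate function matters only through finitely many of its zeros, and a single multivariate function only through the intermediate value theorem.

Let $F_i$ be univariate with record $(a_j,\varphi_j)$, where $a_1<a_2<\cdots$. Its *forced intervals* are the sets $\{a_j\}$ with $\varphi_j=0$ and the intervals

$$\bigl[a_j+|\varphi_j|/L_i,\ a_{j+1}-|\varphi_{j+1}|/L_i\bigr]\quad\text{with }\varphi_j\varphi_{j+1}<0.$$

**Lemma 3.1.** *Every consistent function has a zero in each forced interval. For any choice of one point from each forced interval, some consistent function has exactly these zeros.*

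*Proof.* The first claim follows from the intermediate value theorem and the Lipschitz bound. For the second, add the chosen points to the record with value zero. Interpolate linearly between neighboring points, except that two neighboring zeros are joined by a tent with slopes $\pm L_i$. Beyond an outermost point, continue with a constant if its value is nonzero and with slope $L_i$ otherwise. □

For $\nu=1$, put $P=\{\underline F_p\ge0\}$ and $N=\{\bar F_p\le0\}$. Each is a union of at most $|D_p|$ closed boxes.

**Lemma 3.2.** *Let $K\subseteq\Omega_p$ be a finite union of polytopes. Every consistent $F_p$ has a zero in $K$ if and only if some connected component of $K$ meets both $P$ and $N$.*

*Proof.* On such a component, $F_p$ takes a nonnegative and a nonpositive value and thus has a zero.

Suppose that there is no such component. Let $K_-$ be the union of the components that meet $N$, and let $K_+=K\setminus K_-$. These sets are compact and disjoint, with $\underline F_p<0$ on $K_-$ and $\bar F_p>0$ on $K_+$. Put

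$$G=\tfrac{L_p}{2}\bigl(\operatorname{dist}(\cdot,K_-)-\operatorname{dist}(\cdot,K_+)\bigr),\qquad\operatorname{dist}(\cdot,\emptyset):=1.$$

By Lemma 2.2, $[G]$ is consistent, negative on $K_-$, and positive on $K_+$. □

Let $Z$ be the product of all forced intervals of all univariate functions. A *piece* $\omega$ consists of an assignment of the integer variables and one forced interval for each univariate function. For $\zeta\in Z$, let $X_\omega(\zeta,\theta)$ be the polytope of all $x$ that satisfy the linear constraints, have this integer assignment, and have each univariate argument equal to the corresponding entry of $\zeta$.

For $\nu=0$, a *chain* is a single piece with $X_\omega\ne\emptyset$. For $\nu=1$, let $K_\omega$ be the projection of $X_\omega$ onto the coordinates $c(p)$. A *chain* is then a sequence of pieces such that consecutive sets $K_\omega$ intersect, the first meets $P$, and the last meets $N$.

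**Algorithm 1** Deciding guaranteed feasibility for $\nu\le1$

```
Require: Problem (1), Lipschitz constants, records, and a rational θ.
Ensure:  Decides whether θ ∈ S.
1: Let β be the polynomial bound from the proof of Theorem 3.3.
2: for all ζ ∈ Z of encoding length at most β do
3:     if there is no chain for (ζ, θ) then return "not guaranteed".
4: end for
5: return "guaranteed".
```

**Theorem 3.3.** *Suppose that Assumption 1 holds and $\nu\le1$. Algorithm 1 is correct and can be run in polynomial space. For $\nu=0$, GUARANTEE belongs to $\Pi_2^{\mathrm P}$. The guaranteed sets of problems with $\nu\le1$ are exactly the finite unions of rational polytopes in $[0,1]^r$.*

*Proof.* We first show that

$$\theta\in S\iff\text{there is a chain for every }\zeta\in Z.\tag{3}$$

Let $\theta\in S$ and $\zeta\in Z$. Choose univariate functions with exactly the zeros $\zeta$, by Lemma 3.1. For $\nu=0$, feasibility gives a chain. For $\nu=1$, every consistent $F_p$ has a zero in $\bigcup_\omega K_\omega$, and Lemma 3.2 gives a chain. Conversely, given $F\in\mathcal C$, choose $\zeta$ among the zeros of its univariate functions. A chain for this $\zeta$ yields a feasible point, by Lemma 3.2 if $\nu=1$.

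A chain is defined by conditions of the form "$X_\omega\neq\emptyset$", "$K_\omega$ meets $K_{\omega'}$", or "$K_\omega$ meets a given box". For fixed $\theta$, each says that $\zeta$ lies in a projection of a rational polytope of polynomial encoding length. Facet and vertex complexity of rational polyhedra are polynomially related [21, Theorem 10.2]. Hence each projection is described by inequalities that individually have polynomial length.

The points $\zeta$ without a chain thus form a union of relatively open cells of an arrangement of such hyperplanes, to which we add the bounds of $Z$. Each cell contains the barycenter of a maximal affinely independent set of vertices of its closure. This point has encoding length at most a polynomial $\beta$ in the input size, which proves correctness.

Pieces have polynomial length, and each condition is a linear program. For $\nu=0$, the existence of a chain is therefore in NP, and (3) is a $\Pi_2^{\mathrm P}$ statement. For $\nu=1$, a chain can be guessed one piece at a time, and Savitch's theorem gives polynomial space.

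Finally, let $\theta$ vary. The pairs $(\zeta,\theta)$ with a chain form a finite union of rational polytopes. By (3) and Fourier–Motzkin elimination, $S$ is a Boolean combination of rational halfspaces. It is also closed and bounded, so it is a finite union of rational polytopes. Every such union arises from linear constraints and binary variables alone. □

Both complexity bounds are tight for a single constraint.

**Theorem 3.4.** *GUARANTEE is $\Pi_2^{\mathrm P}$-hard for $p=1$, $n_1=1$, and PSPACE-hard for $p=1$, $n_1=2$.*

*Proof.* Deciding $\forall\alpha\in\{0,1\}^k\,\exists\alpha'\,\Phi(\alpha,\alpha')$ for a Boolean formula $\Phi$ is $\Pi_2^{\mathrm P}$-complete [22]. Take $z\in[-1,2]$, $L_1=1$, and the record $F_1(-1)=-1$, $F_1(2)=1$. The only forced interval is $[0,1]$. Let the linear part express

$$\Phi(\alpha,\alpha'),\qquad 2^kz=\sum_{j=1}^k2^{j-1}\alpha_j+\rho,\qquad\rho\in[0,1].$$

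By Lemma 3.1, feasibility is guaranteed if and only if every $z\in[0,1]$ extends to a solution. This is equivalent to the truth of the quantified formula.

For the second claim, we use the following PSPACE-complete problem [1]. A circuit colors each cell of an $M\times M$ Hex board red or blue, where $M$ is given in binary. The task is to decide whether red connects the bottom row to the top row.

Identify the cells with $[M]^2$, two cells being adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$, or $\pm(1,1)$. Let $K$ be the union of the red points and the segments between adjacent red points. Segments meet only at endpoints, so the components of $K$ are the red components. Moreover, $K$ is the projection of the feasible set of a MILP of polynomial size, which selects a red cell, an equal or adjacent red cell, and a point between them.

Take $\Omega_1=[1,M]\times[1-M,2M]$, $L_1=1$, and the record $F_1(1,2M)=M$, $F_1(1,1-M)=-M$. Then $P=\{z_2\ge M\}$ and $N=\{z_2\le1\}$. By Lemma 3.2, feasibility is guaranteed if and only if red wins. □

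## 4. Two Multivariate Constraints

We first represent an effectively closed set by a game on one real number. We then represent this game by two unknown curves.

### 4.1. Rule Systems

A *rule system* has a finite set of states with an initial state $\sigma_0$, finitely many *rules*

$$\sigma\xrightarrow{\ \alpha\ }\sigma'\mid\sigma''\qquad(\alpha>0\text{ rational}),$$

and finitely many *traps* $(\sigma,T)$, where $T\subseteq[0,1]\times[0,1]^r$ is a rational polytope. We omit $\sigma''$ if it equals $\sigma'$. A *position* is a pair $(\sigma,t)$ with $t\in[0,1]$. The rule above *applies* to $(\sigma,t)$ if $\alpha t\le1$, and its *successors* are then $(\sigma',\alpha t)$ and $(\sigma'',\alpha t)$.

A set $W$ of positions is called

- *complete* if it contains $(\sigma_0,1)$ and, for every $w\in W$ and every rule that applies to $w$, at least one successor;
- *safe for $\theta$* if $(t,\theta)\notin T$ whenever $(\sigma,t)\in W$ and $(\sigma,T)$ is a trap;
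- *ranked* if it is finite and complete, all its positions have $t>0$, and there is a rank $\rho:W\to\{1,2,\dots\}$ such that the required successor can always be chosen with larger rank.

**Lemma 4.1.** *Let $E\subseteq[0,1]^r$, $r\ge1$, be effectively closed. There is a rule system with the following properties.*

*(a) If $\theta\in E$, then no compact complete set is safe for $\theta$.*

*(b) For every closed, possibly degenerate box $Q\subseteq[0,1]^r\setminus E$, some ranked set is safe for all $\theta\in Q$.*

*Proof.* **Naming boxes.** For an integer $d\ge0$, let $t_d$ be the unique number in $(1/2,1]$ of the form $2^l3^{-d}$ with integer $l\ge0$. Put $\mu(d)=6t_d-4$. Since $\log_23$ is irrational, the values $\mu(d)$ are dense in $[-1,2]$. A vector $d\in\mathbb N_0^{2r}$ names the open box

$$U(d)=\prod_{j=1}^r\bigl(\mu(d_{2j-1}),\,\mu(d_{2j})\bigr).$$

By compactness, $\overline{U(d)}\cap E=\emptyset$ holds if and only if $\overline{U(d)}\cap[0,1]^r$ is covered by finitely many of the boxes enumerated for $E$. The vectors with this property therefore form a recursively enumerable set. It is nonempty, since it contains the names of empty boxes. Let $k\mapsto d(k)$ be a total computable enumeration of it. By density, every $Q$ as in (b) lies in some $U(d(k))$.

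For $j\in[2r]$, take a register machine $M_j$ that transforms the register contents $(k,0,\dots,0)$ into $(d_j(k),0,\dots,0)$ and halts [15]. It has two kinds of instructions: increments, and tests that jump if a register is zero and decrement it otherwise. We take the state sets of the machines to be disjoint. The contents $(k_1,k_2,\dots)$ are encoded by $t=\prod_l\pi_l^{-k_l}$, where $\pi_1=3,\pi_2=5,\dots$ are finitely many odd primes.

**Rules and traps.** The system has four parts.

1. *Choice of $k$.* We use the rules $\sigma_0\xrightarrow{1}\sigma_+\mid\sigma_*$ and $\sigma_+\xrightarrow{1/3}\sigma_0$. For every $j$, a rule with $\alpha=1$ leads from $\sigma_*$ to the initial state of $M_j$. The state $\sigma_0$ has the trap $\{t=0\}$.

2. *Increments.* An increment of register $l$ from state $\sigma$ to state $\sigma'$ becomes $\sigma\xrightarrow{1/\pi_l}\sigma'$.

3. *Tests.* Consider a test of register $l$ in state $\sigma$ that leads to $\sigma'$ if the register is zero and to $\sigma''$ otherwise. With new states $\sigma^0$ and $\sigma^+$, it becomes
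$$\sigma\xrightarrow{1}\sigma^0\mid\sigma^+,\quad
\sigma^0\xrightarrow{1}\sigma',\quad\sigma^0\xrightarrow{\pi_l}\chi,\quad
\sigma^+\xrightarrow{\pi_l}\sigma'',\quad\sigma^+\xrightarrow{1}\chi_l.$$
The checking states have the rules $\chi\xrightarrow{\pi_{l'}}\chi$ for all $l'$ and $\chi_l\xrightarrow{\pi_{l'}}\chi_l$ for all $l'\ne l$. Each checking state has the trap $\{t=1\}$.

4. *Comparison with $\theta$.* Each halting state has a rule with $\alpha=2$ to itself. For $j\in[r]$, the halting state of $M_{2j-1}$ has the trap $\{t\ge1/2,\ 6t-4\ge\theta_j\}$. That of $M_{2j}$ has the trap $\{t\ge1/2,\ 6t-4\le\theta_j\}$.

Consider a test at a position that encodes register contents. If $\sigma^0$ is chosen although $k_l\ge1$, the rules of $\chi$ cancel all remaining prime factors and reach $t=1$. If $\sigma^+$ is chosen although $k_l=0$, the rules of $\chi_l$ do the same. After a correct choice, the exponent of $\pi_l$ is nonzero in all resulting checking positions, so $t=1$ is not reached. There are finitely many such positions, since every checking step multiplies $t$ by at least $3$.

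From a halting position with $t=3^{-d}$, the only value at least $1/2$ that is reached is $t_d$. Thus, starting from $(\sigma_*,3^{-k})$, all traps are avoided if and only if all choices are correct and $\theta\in U(d(k))$.

**Proof of (a).** Let $W$ be compact, complete, and safe for $\theta$. If $W$ contains no position $(\sigma_*,3^{-k})$, then by induction it contains $(\sigma_0,3^{-k})$ for all $k$. By compactness it contains $(\sigma_0,0)$, which is trapped. Hence $W$ contains some $(\sigma_*,3^{-k})$. It follows that $\theta\in U(d(k))$, so $\theta\notin E$.

**Proof of (b).** Choose $k$ with $Q\subseteq U(d(k))$. Let $W$ consist of the positions reached by choosing $\sigma_+$ exactly $k$ times, then $\sigma_*$, and then the correct alternative in every test. This set is finite, complete, and safe for all $\theta\in Q$.

The directed graph of chosen successors is acyclic. Indeed, the first loop decreases $t$, and a halting deterministic machine never repeats a configuration. Checking and halting states lead only to themselves, with larger $t$, and no rule returns from a machine to the first loop. We take as $\rho(w)$ the number of positions on a longest path ending in $w$. □

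**Lemma 4.2.** *Let $E\subseteq[0,1]^r$, $r\ge1$, be effectively closed. There is a finite union $Y$ of rational polyhedra in the variables $(\theta,\tau,s_1,y_1,s_2,y_2)$ with the following properties.*

*(a) Let $\theta\in E$ and $\tau\in\mathbb R$. Let $Z_1,Z_2\subseteq[0,1]\times\mathbb R$ be compact sets that project onto $[0,1]$. Then $(\theta,\tau,z_1,z_2)\in Y$ for some $z_1\in Z_1$ and $z_2\in Z_2$.*

*(b) For every closed box $Q\subseteq[0,1]^r\setminus E$, there is a rational polynomial $g$ with $g(0)=1$ and $|g|<3$ on $[0,1]$ such that*

$$\bigl(\theta,\tau,s_1,\tau g(s_1),s_2,\tau g(s_2)\bigr)\notin Y\quad\text{for all }\theta\in Q,\ \tau>0,\ s_1,s_2\in[0,1].$$

*Proof.* Take the rule system of Lemma 4.1. For all states $\sigma$ and rules $e$, fix rational affine injections $\iota_\sigma,\iota_e:[0,1]\to(0,1]$ with pairwise disjoint images. Let $Y$ be the union of the following sets, in which $t\in[0,1]$ is projected out:

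- (Y1) $s_1=\iota_{\sigma_0}(1)$, $y_1\le0$;
- (Y2) $s_1=\iota_\sigma(t)$, $y_1\ge0$, $(t,\theta)\in T$, for each trap $(\sigma,T)$;

and, for each rule $e:\sigma\xrightarrow{\alpha}\sigma'\mid\sigma''$, with the common conditions $s_2=\iota_e(t)$ and $\alpha t\le1$,

- (Y3) $s_1=\iota_\sigma(t)$, $y_1\ge0$, $-\tau\le y_2\le\tau$;
- (Y4) $s_1=\iota_{\sigma'}(\alpha t)$, $y_1\le0$, $y_2\ge\tau$;
- (Y5) $s_1=\iota_{\sigma''}(\alpha t)$, $y_1\le0$, $y_2\le-\tau$.

**Proof of (a).** Suppose that no such pair exists, and consider the compact set

$$W=\{(\sigma,t):(\iota_\sigma(t),y)\in Z_1\text{ for some }y\ge0\}.$$

By (Y1) it contains $(\sigma_0,1)$, and by (Y2) it is safe for $\theta$. Let a rule $e$ apply to $(\sigma,t)\in W$, and pick $(\iota_e(t),y_2)\in Z_2$. By (Y3), we have $y_2>\tau$ or $y_2<-\tau$.

In the first case, $Z_1$ has a point with first coordinate $\iota_{\sigma'}(\alpha t)$, and its second coordinate is positive by (Y4). Hence $(\sigma',\alpha t)\in W$. In the second case, (Y5) gives $(\sigma'',\alpha t)\in W$. So $W$ is complete, contradicting Lemma 4.1(a).

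**Proof of (b).** The conditions are invariant under positive scaling of $(\tau,y_1,y_2)$, so we may take $\tau=1$. Let $W$ be ranked and safe on $Q$. Fix the choices of successors of larger rank. For $w=(\sigma,t_w)\in W$ and $\eta>0$, put

$$\beta_w(t)=2\rho(w)-\frac{|t/t_w-1|}{\eta},\qquad J_w=\{t\in[0,1]:\beta_w(t)\ge-2\}.$$

The interval $J_w$ shrinks to $\{t_w\}$ as $\eta\to0$. Fix $\eta$ so small that

- the intervals of distinct positions with the same state are disjoint;
- $J_w\times Q$ misses all traps of the state of $w$;
- a rule that does not apply to $w=(\sigma,t_w)$ applies to no $(\sigma,t)$ with $t\in J_w$.

Let $g_\sigma$ be the maximum of $-2$ and all $\beta_w$ with $w$ in state $\sigma$. For a rule $e:\sigma\xrightarrow{\alpha}\sigma'\mid\sigma''$, put

$$g_e=\sum_w\pm\max\{0,\beta_w+2\}.$$

The sum runs over the positions $w\in W$ to which $e$ applies. The sign is positive if the chosen successor has state $\sigma'$ and negative otherwise. At each $t$, at most one term is nonzero.

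We check that the values $y_1=g_\sigma(t)$ at $\iota_\sigma(t)$ and $y_2=g_e(t)$ at $\iota_e(t)$ avoid all five sets.

- (Y1): We have $g_{\sigma_0}(1)\ge2$.
- (Y2): If $g_\sigma(t)\ge0$, then $t$ lies in some $J_w$ and is not trapped.
- (Y3): If $g_\sigma(t)\ge0$ and $\alpha t\le1$, then $\beta_w(t)\ge0$ for some $w$ to which $e$ applies. Hence $|g_e(t)|\ge2$.
- (Y4): If $g_e(t)\ge1$, then $\beta_w(t)\ge-1$ for some $w$ with chosen successor $w'=(\sigma',\alpha t_w)$. Hence
$$g_{\sigma'}(\alpha t)\ge\beta_{w'}(\alpha t)=\beta_w(t)+2\bigl(\rho(w')-\rho(w)\bigr)\ge1.$$
- (Y5): The argument is symmetric.

Now truncate all these functions to $[-2,2]$, which changes no comparison with $0$ or $\pm1$. Place them on the images of the maps $\iota_\sigma$ and $\iota_e$. Extend the result to a continuous function $\tilde g:[0,1]\to[-2,2]$ with $\tilde g(0)=1$.

The compact set $Q\times\{1\}\times\operatorname{graph}\tilde g\times\operatorname{graph}\tilde g$ is disjoint from the closed set $Y$ and hence has positive distance from it. Any sufficiently close rational polynomial approximation $g$ of $\tilde g$ with $g(0)=1$ proves the claim. □

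### 4.2. Main Results

**Theorem 4.3.** *For $r\ge1$, a subset of $[0,1]^r$ is a guaranteed set under Assumption 1 if and only if it is effectively closed. Every such set is obtained with $p=2$, $n_1=n_2=2$, $L_1=L_2=1$, and two evaluations of each function.*

*Proof.* Necessity is Proposition 2.4. For sufficiency, let $E$ be effectively closed and take $Y$ from Lemma 4.2. Use the variables $(s_i,y_i)\in[0,1]\times[-3,3]$, the constraints

$$F_1(s_1,y_1)=0,\qquad F_2(s_2,y_2)=0,\qquad(\theta,\tfrac13,s_1,y_1,s_2,y_2)\in Y,$$

and the records

$$F_i(0,3)=2,\qquad F_i(0,-3)=-2.\tag{4}$$

For $|y|\le1$, the envelopes are $\underline F_i=y-1$ and $\bar F_i=y+1$. Moreover, $\underline F_i<0$ for all $y<1$, and $\bar F_i>0$ for all $y>-1$.

Every consistent function satisfies $F_i(s,-1)\le0\le F_i(s,1)$, so its zero set projects onto $[0,1]$. For $\theta\in E$, Lemma 4.2(a) gives a feasible point.

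For $\theta\notin E$, take $g$ from Lemma 4.2(b) with $Q=\{\theta\}$. Since $|g/3|<1$, Lemma 2.2(b) gives consistent functions whose zeros lie on the graph of $g/3$. For these functions the problem is infeasible. □

**Theorem 4.4.** *Fix $p\ge1$ and the numbers of arguments $n_1,\dots,n_p$. Under Assumption 1, GUARANTEE is $\Pi_2^{\mathrm P}$-complete if $\nu=0$, PSPACE-complete if $\nu=1$, and $\Pi_1^0$-complete if $\nu\ge2$. In the last case, there is one fixed problem with fixed records for which the question is undecidable as a function of $\theta\in\mathbb Q\cap[0,1]$.*

*Proof.* Combine Proposition 2.4, Theorems 3.3 and 3.4, and Theorem 4.3 applied to the set $E_\infty$ in (2). Additional arguments are fixed by their bounds. Each additional constraint receives its own fixed variables and a recorded zero. □

The same construction describes the best upper bounds.

**Corollary 4.5.** *Let $r\ge0$, and let $\phi:[0,1]^r\to[0,1]\cup\{\infty\}$ be a function whose epigraph $E=\{(\theta,\gamma)\in[0,1]^{r+1}:\gamma\ge\phi(\theta)\}$ is effectively closed. Then $\bar v=\phi$ for a problem with two bivariate constraints. In particular, there is a fixed such problem with $\bar v\in\{0,1\}$ for which no algorithm approximates $\bar v(\theta)$ with error less than $1/2$ for all rational $\theta$.*

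*Proof.* Apply the construction of Theorem 4.3 to $E$, treat $\gamma\in[0,1]$ as a variable, and minimize it. If $\phi(\theta)<\infty$, then $\gamma=\phi(\theta)$ is feasible for all consistent functions, so $\bar v\le\phi$. If $\gamma'\in[0,1]$ and $\gamma'<\phi(\theta)$, the box $Q=\{\theta\}\times[0,\gamma']$ misses $E$. Lemma 4.2(b) then gives consistent functions with $v(F,\theta)>\gamma'$. Hence $\bar v=\phi$. For the last claim, let $\phi$ be $0$ on $E_\infty$ and $1$ elsewhere. □

**Remark 4.6.** Integrality is not the cause of undecidability. A binary variable can be replaced by a univariate constraint on $[0,1]$ with Lipschitz constant $1$ and record $(0,0)$, $(\frac12,\frac12)$, $(1,0)$. Its only consistent function vanishes exactly at $0$ and $1$. This does not change $\nu$.

### 4.3. More Regularity, More Evaluations, and Tolerances

The curves in Lemma 4.2(b) oscillate quickly, and an implicit Lipschitz equation does not bound their slope. If one additional scalar is unknown, they can be made arbitrarily flat.

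Call a class $\mathcal G$ of continuous functions $[0,1]\to[-\frac12,\frac12]$ *rich* if, for every polynomial $g$, it contains $\tau g$ for all sufficiently small $\tau>0$. Examples are the functions with a prescribed positive Lipschitz constant, and the polynomials with prescribed positive bounds on their values and on finitely many derivatives.

**Corollary 4.7.** *Let $E$ and $Y$ be as in Lemma 4.2, and let $\mathcal G$ be rich. The system*

$$y_1=f_1(s_1),\quad y_2=f_2(s_2),\quad\tau=f_3(0),\quad s_1,s_2\in[0,1],\quad(\theta,\tau,s_1,y_1,s_2,y_2)\in Y\tag{5}$$

*is solvable for all $f_1,f_2,f_3\in\mathcal G$ if and only if $\theta\in E$.*

*Proof.* For $\theta\in E$, apply Lemma 4.2(a) to the graphs of $f_1$ and $f_2$. Otherwise take $f_1=f_2=f_3=\tau g$, with $g$ from Lemma 4.2(b) and small $\tau>0$. □

Next we let the algorithm choose its own evaluations. An *oracle algorithm* receives the linear data, $\theta$, and the Lipschitz constants. It may evaluate the functions at rational points, where we assume their values to be rational. It is *sound* if it reports "feasible" only for feasible problems. A problem is *certifiable* if some finite record of its evaluations guarantees feasibility.

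**Theorem 4.8.** *For $\nu\le1$, some sound oracle algorithm reports "feasible" for every certifiable problem. For two bivariate and two univariate constraints, no such algorithm exists.*

*Proof.* For $\nu\le1$, evaluate all rational points one after another, and run Algorithm 1 after each evaluation.

For the second claim, take $Y$ for the set $E_\infty$. Let $s_i,y_i,\lambda_i\in[0,1]$, let all Lipschitz constants be $3$, and consider

$$
\begin{gathered}
F_1(s_1,y_1)=F_2(s_2,y_2)=F_3(\lambda_1)=F_4(\lambda_2)=0,\\
(\theta,\ \lambda_2-\lambda_1,\ s_1,\ y_1-\lambda_1,\ s_2,\ y_2-\lambda_1)\in Y.
\end{gathered}
$$

As true functions, take $\psi(y)=y^2-\frac12$, applied to the last argument in each case.

Let $\theta\in E_\infty$. Evaluate $F_1$ and $F_2$ at $(j/6,0)$ and $(j/6,1)$ for $j=0,\dots,6$, and evaluate $F_3$ and $F_4$ at $0$ and $1$. Every consistent function is then negative where its last argument is $0$ and positive where it is $1$. By Lemma 4.2(a), the problem is certifiable.

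Let $\theta\notin E_\infty$, and consider any finite records. No evaluation has been made at height $\xi=1/\sqrt2$, and $|\psi(y)|\le2|y-\xi|$ holds. Hence the lower envelopes are negative for $y\le\xi$, and the upper envelopes are positive for $y\ge\xi$. By compactness, this remains true for $y\le\xi+\kappa$ and $y\ge\xi-\kappa$, respectively, with some $\kappa>0$.

Take $g$ from Lemma 4.2(b) with $Q=\{\theta\}$. Choose rational $\lambda$ and $\tau>0$ with $|\lambda-\xi|+3\tau<\kappa$. Lemma 2.2 gives consistent functions $F_1,F_2$ that vanish only on the graph of $\lambda+\tau g$, and consistent functions $F_3,F_4$ that vanish only at $\lambda$ and $\lambda+\tau$, respectively. They are rational at rational points and make the problem infeasible. A sound algorithm therefore never reports "feasible" for this $\theta$.

An algorithm as in the claim, run on $\psi$ with $\theta=1/k$, would thus report "feasible" exactly if the $k$th Turing machine does not halt. This is impossible. □

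A tolerance restores decidability, but at a much higher cost than that of a MILP. As in [20], a point is *$\varepsilon$-feasible* if it satisfies the linear part of (1) and $|F_i(x_{c(i)})|\le\varepsilon$ for all $i$. The following result is in the spirit of the hardness of decentralized control [17].

**Proposition 4.9.** *Let $\varepsilon>0$ be given in binary. Consider the promise problem of distinguishing*

*(a) Problem (1) is feasible for all $F\in\mathcal C$, from*

*(b) for some $F\in\mathcal C$, there is no $\varepsilon$-feasible point.*

*This problem is coNEXP-complete, and it is hard already for two bivariate constraints.*

*Proof.* In case (b), an elementary tuple within distance $\varepsilon$ of $F$ is infeasible. By the proof of Proposition 2.4, there is such a tuple of exponential size. Its infeasibility can be checked in exponential time by solving one linear program for each integer assignment and each combination of cells of linearity. In case (a), no elementary tuple is infeasible. This proves membership.

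For hardness, we use that 3-colorability of a graph on $[M]$ whose adjacency relation is given by a circuit is NEXP-complete [16]. Take the domains and records (4). Cover $[-1,1]$ by three closed intervals $H_1,H_2,H_3$ of length $2/3$. The linear part selects vertices $j,j'$ and colors $k,k'$ with

$$s_1=j/M,\quad s_2=j'/M,\quad y_1\in H_k,\quad y_2\in H_{k'}.$$

It requires that either $j=j'$ and $k\ne k'$, or $j,j'$ are adjacent and $k=k'$.

Any consistent $F_1$ and $F_2$ induce two colorings by their zeros. If the graph is not 3-colorable, these colorings differ or have a monochromatic edge, so (a) holds.

Given a proper coloring, let $g$ interpolate the midpoints of the color intervals at the points $j/M$. Take $F_1=F_2=[(y-g(s))/(3M)]$ and $\varepsilon=1/(12M)$. By Lemma 2.2(a), $|F_i|\le\varepsilon$ and $|y|\le1$ imply $|y-g(s)|\le1/4$. Thus each $y_i$ lies only in the interval of its vertex's color, and (b) holds. □

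## 5. Case Study: Stationary Gas Transport

We use the standard stationary model with mass conservation and pressure bounds [13]. A pipe $a=(u,v)$ obeys the Weymouth equation

$$p_u^2-p_v^2=\Lambda_a|q_a|q_a.$$

A valve is either open, with $p_u=p_v$, or closed, with $q_a=0$. A control valve permits any $q_a\ge0$ and $p_u\ge p_v$. A nomination prescribes all supplies and demands.

An *uncertain pipe* is operated in the range $\xi=\sqrt{p_u^2-p_v^2}\in[\frac12,1]$ and carries the flow

$$q_a=\xi+f(2\xi-1),\qquad f\in\mathcal G.$$

For $f=0$, this is the Weymouth law with $\Lambda_a=1$. A nomination is *safe* if, for every choice of laws from $\mathcal G$, some setting of the valves and control valves makes it feasible.

**Theorem 5.1.** *Let $E\subseteq[0,1]^r$, $r\ge1$, be effectively closed. There are a gas network with one entry, valves, control valves, Weymouth pipes, and three uncertain pipes, and a rational affine family of nominations $d(\theta)$, with the following property. For every rich class $\mathcal G$, the nomination $d(\theta)$ is safe if and only if $\theta\in E$. In particular, there is a fixed network for which safety of rational nominations is undecidable.*

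*Proof.* We realize System (5). Write $s_3=0$ and $y_3=\tau$. For $i\in[3]$, introduce variables $\xi_i\in[\frac12,1]$ and $\eta_i\in[0,1]$ by

$$s_i=2\xi_i-1,\qquad y_i=2-2\eta_i-\xi_i.$$

Since $|f_i|\le\frac12$, the bounds on $\eta_i$ exclude no solution. The three nonlinear equations become

$$\bigl(\xi_i+f_i(2\xi_i-1)\bigr)+2\eta_i=2,\qquad i\in[3].\tag{6}$$

The remaining conditions form a bounded mixed-integer linear system whose right-hand side is affine in $\theta$. Add slack variables and scale them to $[0,1]$. For every variable $\xi_j$, add a complementary variable with $\xi_j+\xi_j'=1$, and use it to remove negative coefficients. Add a large multiple of one such equation to each other equation to make the right-hand sides nonnegative. The system then reads

$$C\xi=d(\theta),\qquad C\ge0,\qquad\xi\in[0,1]^J,\qquad\text{some }\xi_j\text{ binary},\tag{7}$$

where the vector $\xi$ includes all $\xi_i$ and $\eta_i$, and $C$ has no zero column.

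The network has an entry with squared pressure $2$. For each variable $\xi_j$, it has a node $u_j$ with squared pressure $1+\xi_j^2$, whose pressure bounds express the bounds on $\xi_j$. This node is fed from the entry through a valve if $\xi_j$ is binary and through a control valve otherwise.

For each row $i$ of (7), there is an exit with squared pressure $1$ and demand $d_i(\theta)$. If $C_{ij}>0$, a Weymouth pipe with $\Lambda=C_{ij}^{-2}$ joins $u_j$ to this exit and thus carries the flow $C_{ij}\xi_j$. Each equation in (6) gets one more exit, with squared pressure $1$ and demand $2$. It is fed by an uncertain pipe from the node of $\xi_i$ and by a Weymouth pipe with $\Lambda=1/4$ from the node of $\eta_i$. The entry supplies the total demand.

Mass conservation at the exits is exactly (6) and (7). All pipe flows are nonnegative, so a control valve admits every value of $\xi_j$ within its bounds. An open valve forces $\xi_j=1$. A closed valve forces zero outflow from $u_j$ and hence $\xi_j=0$. Mass conservation at the entry follows from that at all other nodes.

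The nomination is therefore feasible if and only if (5) is solvable. Corollary 4.7 proves the first claim, and $E=E_\infty$ gives the second. □

The third uncertain pipe works at a single operating point and contributes only one unknown number. The class $\mathcal G$ may confine the laws to increasing polynomials that are arbitrarily close to the Weymouth law, together with any fixed number of derivatives. The networks are constructed for the proof and have fixed exit pressures; we make no claim about particular real networks.

## 6. Conclusion

With Lipschitz constants and function values as the only information, the best lower bound for Problem (1) is a MILP value. The best upper bound is harder to obtain with one nonlinearity and is uncomputable with two multivariate ones. No extension of the master problem of [20] can therefore deliver it in general. These are worst-case results, and they leave existence tests at regular solutions untouched.

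Three questions remain open.

1. Is guaranteed feasibility decidable for two explicit constraints $y_i=f_i(s_i)$ with known Lipschitz constants, without the unknown scalar in (5)? Our construction does not settle this case.
2. Does the negative part of Theorem 4.8 hold without the two univariate constraints?
3. Which restrictions on the coupling, such as a bound on the number of cycles of a gas network, restore decidability for many multivariate constraints? Finite-dimensional analogues of this classification question are studied in [18].
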